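# Scheduling Platoons Through Any Fixed Intersection: A Dichotomy with Shared Lanes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the offline problem of sending vehicle platoons through an unregulated intersection so that the largest delay is as small as possible. An incoming lane may feed several routes, and routes on different lanes may conflict in any pattern. For every fixed intersection of this kind, we show that the problem is either solvable in polynomial time or NP-complete, and we describe the polynomial cases by three rules. One rule involves a uniqueness condition for which we have no general test. The ordinary T-junction and four-way crossing, with one lane per approach and all turns allowed, are NP-complete. Unless P = NP, the conflicts alone do not determine the answer: a certain three-lane intersection is polynomial, but becomes NP-complete when one of its routes gets a lane of its own.

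## 1 Introduction

Besa Vial, Devanny, Eppstein, and Goodrich [2] modeled an unregulated intersection by its lanes and by the pairs of routes that cannot be used together. Indivisible platoons arrive at known times, and a schedule should minimize the longest wait. They gave polynomial algorithms for merges of constantly many lanes and for a crossing of two-way roads without left turns. They also proved NP-completeness for a family of intersections with unboundedly many lanes.

A traffic controller, however, serves one intersection, and only the traffic varies. Its lanes are often shared, so that a platoon waiting to turn holds up the platoons behind it. We therefore ask which fixed intersections can be scheduled efficiently, and we answer this question in the full model of [2].

### 1.1 Related Work

The closest work is [2], whose dynamic programs over prefixes of the lanes are the starting point for our algorithm. Dasler and Mount [7] proved hardness for grids of crossings.

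A shared lane resembles a job in a job shop. Minimizing job-shop makespan is polynomial for two jobs [1, 5] and NP-hard for three [12]. These results suggest that some fixed intersections are hard, but they do not say which. Other work on scheduling with conflicts takes the conflict graph as part of the input [3, 6, 13]. A common bound on delay gives all platoons the same slack, a restriction studied in machine scheduling by Hoogeveen [10] and by Böhm, Megow, and Schlöter [4].

We use Gallai's modular decomposition [8]. Lemma 7 is a form of a theorem of Olariu [11], and we include a proof of the version we need.

### 1.2 Our Contributions

We define a class of *tame* intersections. Every fixed tame intersection can be scheduled optimally in polynomial time, with an exponent that depends on the intersection (Theorem 1). Every other fixed intersection is NP-complete (Theorem 2). The tame class contains the polynomial cases of [2] and all intersections with two incoming lanes. Theorem 3 gives the examples mentioned in the abstract.

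Like the reduction in [2], ours start from PARTITION, so they establish weak NP-hardness. Each makes the scheduler charge a number to one of two concurrent streams of traffic. With shared lanes, a waiting platoon cannot always store this choice, because it blocks other routes that the streams need. Our main construction passes the choice along a chain of waiting platoons, however the lanes are shared.

## 2 Definitions

An *intersection* is a finite set of *routes*, partitioned into incoming *lanes*, with a symmetric *conflict* relation. Routes on one lane conflict, and every route conflicts with itself. Routes that do not conflict are *compatible*.

A platoon $p$ has a route, an integer release time $r_p\ge0$, and a positive integer length $\ell_p$. On each lane the intervals $[r_p,r_p+\ell_p)$ are disjoint. A schedule gives each platoon a start time $s_p\ge r_p$. It is *valid* if each lane keeps its order and platoons on conflicting routes cross during disjoint intervals. Thus we read the no-passing rule of [2] as requiring a platoon to wait until its predecessor has crossed. The decision problem asks for a valid schedule in which every *delay* $s_p-r_p$ is at most a given integer $d$. Rounding start times down preserves validity, so the problem is in NP.

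A *triple* consists of three pairwise compatible routes. A *walk* is a sequence of routes in which consecutive routes are compatible, and its length is its number of steps.

A *module* of a set $X$ of routes is a subset $M$ such that each route of $X\setminus M$ conflicts with all of $M$ or with none of it. Disjoint modules are therefore either entirely conflicting or entirely compatible. A set of at least four routes is *prime* if its only nonempty modules are itself and its singletons.

A *weave* is a timetable of platoons on two *tracks*, with integer times and no release times, such that:

- each track runs its platoons back to back;
- platoons that overlap in time are compatible;
- the two first platoons overlap, as do the two last;
- the tracks never change platoons at the same moment.

A set of routes without triples is *ambiguous* if some collection of platoons on these routes has two weaves that put some platoon on different tracks, but agree on the following: the order of each lane, the first platoon of each track and its start time, and the last platoon of each track.

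A set $X$ of routes is *tame* if one of the following rules applies.

1. $X$ has no triple and is not ambiguous.
2. $X$ is the disjoint union of two nonempty tame sets with no conflicts between them.
3. $X$ is partitioned into a possibly empty set $A$ of pairwise conflicting routes and proper subsets $B_1,\dots,B_s$, which are tame, pairwise conflicting modules of $X$.

An intersection is tame if its set of routes is. A single route satisfies rule 1. An intersection with two lanes satisfies rule 3, with one lane as $A$. The two-way crossing of [2] arises from rules 2 and 3.

## 3 Polynomial-time Algorithms

Fix $d$. For a set $B$ of platoons, let $F(B,t)$ be the earliest completion time of a valid schedule of $B$ that has delay at most $d$ and starts nothing before $t$. Its value is $\infty$ if there is no such schedule. This function is nondecreasing in $t$. We compute it by induction on the definition of tameness.

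### 3.1 A dynamic program

Suppose that $X$ is partitioned into modules, called *parts*, no three of which are pairwise compatible. We regard a part as conflicting with itself.

A *prefix* consists of an initial segment of each lane. With $n$ platoons and $k$ lanes there are $O(n^k)$ prefixes. A *batch* is a nonempty difference of two nested prefixes whose routes lie in one part. If the part is a single route, we require the batch to be a single platoon.

A *state* consists of a prefix and a ready time $h_U$ for each part $U$. Initially the prefix is empty and all ready times equal $t$. To append a batch $B$ from part $U$, compute
$$\tau=\max\{h_U,\ \min_{p\in B}r_p\},\qquad f=F(B,\tau).$$
If $f$ is finite, raise all ready times to at least $\tau$, and raise those of parts conflicting with $U$ to at least $f$.

We process prefixes in order of size. For each prefix we *retain* only the coordinatewise minimal vectors of ready times, each with one history.

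**Lemma 1.** The least value of $\max_U h_U$ among retained states of the full prefix is the optimal completion time.

*Proof.* Every history gives a valid schedule. Conversely, take a valid schedule with delay at most $d$. In each part with several routes, group two platoons together if no platoon of another conflicting part crosses between them. Let every other platoon form its own group.

Of two groups in conflicting parts, one finishes before the other starts. Sorting the groups by start time therefore gives a sequence of batches. By induction, the values $\tau$ and $f$ computed for each batch are no later than its actual start and finish. Transitions are monotone in the ready times, so discarding dominated states loses nothing. ∎

Write $\tau_j,f_j$ for the values at step $j$ of a history. Batch $i\le j$ is *running* at step $j$ if $f_i>\tau_j$. Running batches lie in pairwise compatible parts, so at most one batch runs besides batch $j$. After step $j$, the time $h_U$ is the maximum of $\tau_j$ and the finishing times of the running batches that conflict with $U$. If two batches run, every part conflicts with one of them, so their parts and finishing times determine the vector.

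### 3.2 Counting states

**Lemma 2.** Under rule 1, with single routes as parts, polynomially many states are retained.

*Proof.* Call step $j$ a *handoff* if one earlier platoon finishes exactly at $\tau_j$ and another, started strictly before $\tau_j$, is running. Every other step has one of three forms:

- no other platoon is running;
- the other running platoon also started at $\tau_j$;
- the other running platoon started earlier, and $\tau_j$ is the new platoon's release time.

Fix the prefix, the form, and the running platoons. The state is then a monotone function of one number, so at most one such state is retained.

Now take a state reached by a handoff, and go back to the last step that was not a handoff. The two platoons running at that step, together with all later ones, form a weave. Label the state by that earlier retained state, by its own prefix, and by the last platoon on each track. There are polynomially many labels.

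Since $X$ is not ambiguous, two weaves with the same label put the same platoons on each track. They then have the same finishing times and give the same state. ∎

**Lemma 3.** Under rule 3, with the sets $B_i$ and the single routes of $A$ as parts, polynomially many states are retained.

*Proof.* Call a step a *restart* if no other batch is running. Given its two prefixes, the state after a restart is a monotone function of $\tau$. Thus polynomially many retained states come from restarts.

At every other step, one platoon on $A$ and one batch from some $B_i$ are running. Suppose such a step $j$ appends a platoon on $A$. Then $\tau_j$ is its release time, the finishing time of the preceding platoon on $A$, or $\tau_{j-1}$. In the last case, batch $j-1$ is the other running batch. No third batch runs at that time, so step $j-1$ was a restart.

Consequently, the running platoon on $A$ finishes at a release or restart time plus the total length of the platoons on $A$ between two prefixes. There are polynomially many such values. Fix this value, the prefix, and the two running parts. The state is monotone in the one remaining finishing time, so at most one such state is retained. ∎

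**Theorem 1.** For every fixed tame intersection, a minimum-delay schedule can be found in polynomial time.

*Proof.* Under rule 2, we schedule the two sets independently. Under rules 1 and 3, Lemmas 1–3 compute $F$ with polynomially many calls on single platoons or on smaller tame sets. The recursion has constant depth. Binary search on $d$ gives the optimum, and the stored histories give a schedule. ∎

## 4 Hardness

We first describe a common form for our reductions. We then apply it to the three ways in which an intersection can fail to be tame.

### 4.1 A common reduction

PARTITION asks whether positive integers $a_1,\dots,a_N$ can be divided into two sets of equal sum. It is NP-complete [9]. Put $\varepsilon_i=a_i/(4\sum_j a_j)$, so that $\sum_i\varepsilon_i=1/4$. We use rational times and clear denominators at the end.

We describe instances by timetables on two tracks, each of which usually carries a *long* platoon. A *move* replaces the long platoon on one track by a platoon on a conflicting route, while the platoon on the other track continues.

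A *gadget* for $\varepsilon$ is a constant number of platoons with two timetables that have the following properties.

- They begin with the same long platoons, end with the same long platoons, and order each lane alike.
- Apart from summands $\varepsilon$, all times are integers and each track has the same duration in both. One timetable adds $\varepsilon$ to the first track, and the other adds it to the second.
- They remain free of collisions if one track is shifted by up to $1/4$.
- Moves can lead from the final pair of routes back to the initial pair, and can make each track change lanes.

Join gadgets for $\varepsilon_1,\dots,\varepsilon_N$ by moves. Add a prologue and an epilogue of moves, in each of which both tracks change lanes. Keep all these moves at least $10d$ from each other, from the gadgets, and from the ends of the timetable. A lane used both before and after a move stays on its track. Hence every lane is unused for at least $10d$ in the prologue, and again in the epilogue.

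Let both tracks start at $0$ and have integer duration $T_0$ when the $\varepsilon_i$ are ignored. Put $T=T_0+1/8$. One of the $2^N$ combined timetables ends by $T$ exactly when the PARTITION instance is solvable.

Give each platoon a nonnegative *lead*. Its *provisional release time* is its earliest start in these timetables minus its lead. This is easy to compute, since the gadgets contribute independently. We will choose $d$ and the leads so that:

**(R1)** On each lane, each provisional release time is at least the preceding one plus the preceding length.

**(R2)** No timetable starts a platoon more than $d$ after its provisional release time.

Condition (R1) is automatic whenever a platoon's lead is at most that of its predecessor.

**Lemma 4.** Given (R1) and (R2), we can adjust release times in the prologue and epilogue to obtain an instance with the following properties.

1. It has a valid schedule of delay at most $d$ if the PARTITION instance is solvable.
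2. Every such schedule lies within $[0,T]$.
3. Suppose such a schedule contains platoons of total length $2T$, never more than two at once, whose noninteger lengths have fractional parts $\varepsilon_1,\dots,\varepsilon_N$. Then the PARTITION instance is solvable.

*Proof.* Let $W^-$ be the total length preceding a platoon on its lane, and let $W^+$ be the remaining length, including its own. Replace its provisional release time $r$ by
$$\min\{\max\{r,W^-\},\ T-d-W^+\}.$$
All three expressions satisfy (R1), so the result does too. The unused periods of the lane ensure that the result is nonnegative and that it equals $r$ outside the prologue and epilogue. The last expression gives property 2.

A timetable ending by $T$ starts the platoon between $W^-$ and $T-W^+$, so its delay remains in $[0,d]$. This gives property 1.

Intervals that overlap at most two at a time can be split into two sequences of disjoint intervals. In property 3, both sequences must have length exactly $T$, so the fractional parts in each sum to $1/8$. ∎

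### 4.2 Ambiguous sets

**Lemma 5.** An intersection containing an ambiguous set is NP-hard.

*Proof.* Take the two weaves. Let the last platoon of track $i$ start at $\alpha_i$ in one and at $\beta_i$ in the other. Follow each weave by a copy of the other, reflected by $t\mapsto M-t$ for a large constant $M$. Fuse the last platoon of each track with its reflected copy. The fused platoon has length $M-\alpha_i-\beta_i$ in both timetables, and the timetables now agree at their ends.

Extend the first and last platoons into long ones. Add $\varepsilon$ to the length of one platoon that the timetables put on different tracks. Changes on different tracks are at least one unit apart before this addition, so small shifts cause no collision.

Reversing the moves of a weave returns to its initial routes. Each track changes lanes in at least one of the weaves, since otherwise it would consist of exactly the platoons of one lane in both. We therefore have a gadget.

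Use zero leads and a sufficiently large constant $d$. The platoons have total length $2T$ and their routes contain no triple, so Lemma 4 completes the reduction. ∎

**Lemma 6.** If an odd closed walk has no triple among its routes and meets some lane exactly once, then its routes form an ambiguous set.

*Proof.* Write the walk as $e,w_1,\dots,w_{2s},e$, where no $w_i$ is on the lane of $e$. Move a pair of long platoons from $(w_1,w_2)$ to $(w_{2s-1},w_{2s})$. A unit platoon on $e$ can be inserted at the beginning, between two platoons on $w_2$, or at the end, between two platoons on $w_{2s-1}$. These places lie on different tracks. ∎

### 4.3 Prime sets with a triple

**Lemma 7.** A prime set with a triple contains routes $u,u',v,v',e,f$ such that:

- $\{u,v,e\}$ and $\{u,v,f\}$ are triples, and $e$ conflicts with $f$, possibly with $e=f$;
- $u'$ conflicts with $u$ and $e$, but not with $v$;
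- $v'$ conflicts with $v$ and $f$, but not with $u$.

*Proof.* Call a set *co-connected* if its compatibility graph is connected. By primality, every proper co-connected set $M$ with at least two members has an outside route that conflicts with some members but not all. We call such a route *mixed*. It distinguishes two compatible members of $M$, and adding it keeps $M$ co-connected.

Given a triple $\{x,y,z\}$, extend $\{x,y\}$ to a maximal co-connected set compatible with $z$. A mixed route $u'$ must conflict with $z$. Choose compatible members $x_1,v$ such that $u'$ conflicts with $x_1$ but not with $v$. Then $\{x_1,z\}$ is co-connected, conflicts entirely with $u'$, and is compatible with $v$.

Extend $\{x_1,z\}$ to a maximal set with these three properties. A mixed route $w$ conflicts with a member $e$ but not with a member $u$, where $u$ and $e$ are compatible. If $w$ conflicts with $v$, take $v'=w$ and $f=e$. Otherwise maximality makes $w$ compatible with $u'$. Then $u,u',e,w$ is an induced path of conflicts, all of whose routes are compatible with $v$.

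Extend this path to a maximal set $M$ that is connected by conflicts, co-connected, and compatible with $v$. A mixed route $v'$ must conflict with $v$. Choose compatible $f,u\in M$ such that $v'$ conflicts with $f$ but not with $u$, joined by a conflict path $f=p_0,\dots,p_j=u$ in $M$, with $j$ as small as possible. If $j\ge4$, then $p_2$ forms a closer such pair with $f$ or $u$. Thus $j$ is 2 or 3, and we take $u'=p_{j-1}$ and $e=p_{j-2}$. ∎

**Lemma 8.** An intersection containing routes as in Lemma 7 is NP-hard.

*Proof.* Use $d=8$ and zero leads. On track 1, a long platoon on $u'$ ends at time $-9$, and a long platoon on $u$ starts at $-3$. Between them run a platoon $U$ of length 4 on $u$ and a platoon $U'$ of length 2 on $u'$. There is also a platoon $E$ on $e$, outside the tracks.

In the *free* arrangement, $U$ precedes $U'$ and $E$ starts at $-2$. The *paying* arrangement lengthens track 1 by $\varepsilon$. It depends on the lanes.

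- If $e$ and $u'$ use different lanes, then $E$ has length $4+\varepsilon$. When paying, it starts beside $U$ at $-9$, and $U'$ waits for it.
- If they share a lane, then $u$ uses another. Give $E$ length 4, and add a platoon $E_0$ of length $\varepsilon$ on $e$, starting at $-9$. The lane order is $E_0,U',E$. When paying, run $E_0$, then $U'$, then $U$ and $E$ together.

Track 2 is the time reversal of this construction, with $v,v',f$ in place of $u,u',e$ and a platoon $E'$ in place of $E$. Each timetable pays on one track and is free on the other. Start times vary by less than 8, so (R2) holds. Moves connect the pairs $(e,v),(u',v),(u,v),(u,v'),(u,f)$, which provides the required returns and lane changes.

Consider any valid schedule with delay at most $d$. Long platoons cannot change order with conflicting platoons, so each track loses at most $1/8$ in total. Suppose that neither track loses $\varepsilon$ within some gadget.

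Then $U$ precedes $U'$, which precedes $E$. In the first case above, the release time of $U'$ forces the first order, and running $E$ before $U'$ would cost $\varepsilon$. In the second case, the lane forces the second order, and running $U'$ before $U$ would cost $\varepsilon$. Hence $E$ starts no earlier than $-3$. Likewise, $E'$ ends no later than $3+1/8$.

These two platoons conflict and have total length at least 8, so $E'$ must precede $E$. But $E'$ cannot finish before time 2, whereas $E$ is released by $-7+1/4$. This exceeds the delay bound.

Each gadget therefore charges its $\varepsilon_i$ to some track. Each track can accept only $1/8$, so the charges solve PARTITION. ∎

### 4.4 Passing a choice through shared lanes

Call a module *wide* if it contains two compatible routes. A very short platoon on one of these routes can cross for free beside a platoon on the other. We will put one such platoon on each track and prevent both from crossing for free.

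**Lemma 9.** Suppose a set of routes is partitioned into modules whose representatives form a prime set without a triple. If a walk of odd length through these parts begins and ends in wide parts, possibly the same one, then the intersection is NP-hard.

*Proof.* Take a shortest such walk, of length $m$. We assume $m\ge3$ until the last paragraph.

**The walk.** No interior part is wide, since otherwise one of the two subwalks would be odd and shorter. Choose routes $v_0,\dots,v_m$ along the walk, using the same route whenever an interior part recurs.

The first part has two compatible routes, necessarily on different lanes. Name them $v_0,v_0'$ so that $v_0$ avoids the lane of $v_2$. Choose $v_m,v_m'$ symmetrically.

By minimality and Lemmas 5 and 6, we may assume the following.

**(a)** Routes at distance 2, or at odd distance at least 3, conflict. The only possible exception is $v_0,v_m$ when they lie in one part.

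**(b)** No odd closed walk using at most one route per part meets a lane exactly once. In particular, none has length five.

A *span* is an interval $[a,b]$ with $b\ge a+3$ such that no inner position uses the lane of $v_a$ or of $v_b$. It is *matched* if these two lanes are equal.

We cover $[0,m]$ by spans, starting with $a=0$ and $b=m$. If the lane of $v_a$ occurs at an inner position, let $c$ be the first such position. Split off the matched span $[a,c]$ and continue with $[c-2,b]$. Proceed symmetrically from the right. Throughout, $b-a\ge3$, and each endpoint avoids the lane two positions inward. The interval that finally remains is therefore a span, which we call *central*.

Consecutive spans share three positions, and only the central span can be unmatched. By reversing the walk, we may assume that it is not last unless it is the only span. If the first span is $[0,b]$ and $v_0'$ uses the lane of $v_b$, exchange $v_0$ and $v_0'$, which makes that span matched. Do the same at the other end.

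Facts (a) and (b), applied to the lane of an endpoint, give two more facts.

**(c)** If $v_0$ and $v_m$ lie in one part, no span contains both $0$ and $m-1$, or both $1$ and $m$.

**(d)** In a span $[a,b]$, route $v_a$ conflicts with $v_{a+2},\dots,v_b$, and $v_{a-1}$ conflicts with all inner routes. The symmetric statements hold for $v_b$ and $v_{b+1}$.

**Sites and floaters.** Even positions use one track and odd positions use the other. Long platoons use inner positions of the current span, and end only at *sites*. A track *breaks* at a site when one long platoon ends and another follows, possibly with short platoons between them. We insert moves between the sites described below as needed.

A *floater* is a platoon of length 3 with an *early* site and a *late* site, a time $D$ apart. It uses one in each timetable. Running it early postpones its track by 3 between these sites. A *slot* for $v_a$ is a break between two long platoons on $v_{a+2}$ while the other track continues on $v_{a+1}$. Slots for $v_b$ are symmetric.

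The gadget is a chain of *links*. Each has an incoming floater $p$ and an outgoing floater $q$, which is the incoming floater of the next link. Each link enforces an implication between them. All hypotheses and conclusions hold in the first timetable, and all fail in the second. We measure the positions of sites from the early site of $p$. Small numbers refer to a local clock at one site.

**Late links** enforce that $q$ is late if $p$ is late. Here $p$ uses $v_a$ and $q$ uses $v_b$.

If $b=a+3$, use one site at time $D$, where both tracks break. If run there, $q$ occupies $[0,3]$ and $p$ occupies $[1,4]$.

Otherwise, put the early site of $q$ at $D/2$ and a slot for $p$ at $D$. In a matched span, the early site of $q$ is a slot. In an unmatched span, it is a break between two long platoons on $v_{b-2}$, combined with a move on the other track:

- If $b-a$ is odd, the break is at 0. The other track moves from $v_{b-1}$ to $v_{b-3}$ at time 4 if $p$ is early, and at time 1 if $p$ is late.
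- If $b-a$ is even, the other track moves from $v_{b-3}$ to $v_{b-1}$ at 0. The break is at 1 if $p$ is early, and at $-2$ if $p$ is late.

**Early links** enforce that $q$ is early if $p$ is early. They are used only on matched spans, again with $p$ on $v_a$ and $q$ on $v_b$. Add floaters $\bar q$ on $v_b$ and $\bar p$ on $v_a$, in lane order $p,\bar q,\bar p,q$.

| Time | Site | First timetable | Second timetable |
|---|---|---|---|
| $D/2$ | slot for $v_b$ | $\bar q$ | none |
| $D$ | check for $v_a$ | $\bar p$ | $p$ |
| $3D/2$ | check for $v_b$ | $q$ | $\bar q$ |
| $2D$ | slot for $v_a$ | none | $\bar p$ |

A *check* for $v_a$ is like a slot, except that the other track also breaks, for a unit platoon on $v_{a-1}$. This platoon runs during the middle unit of the floater. A check for $v_b$ is symmetric.

If $b-a$ is odd, the first timetable reaches each check 3 later on both tracks, so the alignment works in both timetables. If $b-a$ is even, it is 6 later on the floater's track. In that case add a *spacer* of length 6, on one of the site's two long routes that avoids the unit platoon's lane. A spacer on the floater's track follows the floater in the first timetable and precedes it in the second. A spacer on the other track precedes the unit platoon in the first timetable and follows it in the second.

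Give the central span a late link, and alternate the two kinds in both directions from it.

**Turning links** join consecutive spans. Name five consecutive routes $w_0,\dots,w_4$ so that the earlier span ends at $w_3$ and the later one begins at $w_1$. Now $p$ uses $w_3$ and $q$ uses $w_1$. At the *turning site*, one track changes from a long platoon on $w_1$ to one on $w_3$. The other breaks between two long platoons on $w_2$.

To enforce that $q$ is late if $p$ is early, use one of the following.

1. If $w_4$ shares a lane with $w_2$, put a unit platoon on $w_4$ in $[4,5]$. In the first timetable, the change occurs at 3. In the second, $q$ runs in $[0,3]$ and $p$ in $[3,6]$.
2. Otherwise, add a floater $z$ on $w_4$ whose early site is the turning site. In the first timetable, the change occurs at 3 and $z$ is late. In the second, $p$ runs in $[0,3]$ and $z$ in $[1,4]$. Follow this with a one-site late link from $z$ to $q$.

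To enforce that $q$ is early if $p$ is late, use one of the following.

3. If $w_0$ shares a lane with $w_2$, put a unit platoon on $w_0$ in $[1,2]$. In the first timetable, $q$ runs in $[0,3]$ and $p$ in $[3,6]$. In the second, the change occurs at 3.
4. Otherwise, begin with a one-site late link from $p$ to a floater $z$ on $w_0$, whose late site is the turning site. In the first timetable, $z$ runs in $[-1,2]$ and $q$ in $[0,3]$. In the second, neither runs there and the change occurs at 0.

**The ends.** Add *tiny* platoons $y$ on $v_0'$ and $y'$ on $v_m'$, each of length $\varepsilon$.

If the first link is late, give its floater $p$ an early slot and put $y$ at its late site. If that link is early, omit $p$, replace the check for $v_0$ by a slot, and put $y$ there.

If the last link is late, give its floater $q$ a late slot and put $y'$ at its early site. If that link is early, omit $q$, replace the check for $v_m$ by a slot, and put $y'$ there.

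A tiny platoon runs beside the floater from its part when that floater is present. Otherwise it is inserted alone at the break. This works for an unmatched last span too, because that span is then $[0,m]$ and has odd length. The first timetable pays for $y'$ and the second pays for $y$. These platoons lie on different tracks because $m$ is odd.

Both timetables order each lane alike. The floaters of a span avoid the lanes of its inner routes, unit platoons, and tiny platoons. Floaters on one lane keep their order. The choices of spacer and turning link ensure that all remaining exchanges are between different lanes. Moves to $v_0$ and $v_m$ supply the lane changes for the prologue and epilogue.

**Release times.** Let $C$ be an integer exceeding the total length of all short platoons in the instance by at least 20, and put $\mu=100C$. Choose $D$ to be a large even constant multiple of $\mu$, so that sites can be placed at least $10\mu$ apart. Choose the long lengths so that every timetable runs each site within $C$ of its nominal time. Set $d=D+\mu/2$.

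Floaters have lead 0, and other platoons have lead $\mu$, with one exception. The unit or tiny platoon at time $D$ of an early link has lead $D/2+2\mu$ if no inner route of the span uses its lane.

Condition (R2) is immediate. For (R1), a nonfloater following a floater starts at least $D-2C$ after that floater's earliest finish. An exceptional platoon is released after the start of its link, by which time its lane predecessors have finished.

These choices have three consequences.

- A floater can run only from its early site through its late site.
- No other short platoon can reach a site $D$ or more after its own.
- The unit or tiny platoon at time $D$ of an early link cannot reach the site at $3D/2$. Either its lead prevents this, or a long platoon following it on its lane starts before that site.

**Structure of a feasible schedule.** Take a valid schedule with delay at most $d$. At most two long platoons run at once, since those on $v_0$ and $v_m$ are far apart and the others use one route per part. Their total length is at least $2T-C$, so they complete at least $2t-C$ work by any time $t$.

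Before the epilogue, every long platoon starts within $2C$ of its planned time $t$. Indeed, by induction its predecessor on the track starts before it is released. The long platoons of each track thus run in sequence, and this one starts no earlier than $t-C$. If it had not started by $t+2C$, the two tracks would have completed at most $t+(t+2C)$ work, which is too little.

Hence short platoons run only at sites. Spacers and the unit platoons of turning links stay at their own sites, by lane order. By (c) and the release times, if $v_0$ and $v_m$ are distinct routes of one part, no site can run platoons on both. Thus at most two nontiny platoons ever run together. Their total length is $2T_0=2T-1/4$, so exactly two run at all but $1/4$ of the time.

We next show that nontiny platoons stay on their intended tracks. At turning sites and one-site links, they use four consecutive positions, so (a) suffices. By (d), the unit platoon of a check can run only where both tracks break, and hence only at its own check. At the remaining sites, a floater on $v_b$ needs company for more than two units, so by (d) it must overlap a platoon on $v_{b-1}$. It therefore lies in a break between long platoons on $v_{b-2}$. If this happens at the check for $v_a$, then $b=a+3$, and (b) makes it conflict with that check's unit platoon. Floaters on $v_a$ are symmetric.

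Each nontiny platoon therefore starts at most $1/4$ later than the total nontiny length preceding it on its track. The local times given above are accurate to this tolerance.

**The implications.** In a one-site late link, $p$ and $q$ would collide if both ran at the site. In a longer matched late link, each can use only its own two sites, and lane order gives the implication.

In a longer unmatched late link, suppose that $p$ is not early. It cannot run at a move, so it is still waiting at the early site of $q$. If $b-a$ is odd, $q$ would overlap the platoon on $v_{b-3}$ there. If $b-a$ is even, the first floater inserted would overlap platoons on both $v_{b-3}$ and $v_{b-1}$, which neither $p$ nor $q$ can do. So $q$ is late.

In an early link, suppose that $p$ is early. The first unit platoon needs company, and only $\bar p$ can supply it. Lane order means that $\bar q$ has already run. Only $q$ can then accompany the second unit platoon, so $q$ is early.

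In the four turning links, violating the implication at the turning site causes the following collisions, respectively:

1. $q$ with the unit platoon on $w_4$;
2. $z$ with the long platoon on $w_1$;
3. $p$ with the unit platoon on $w_0$;
4. $z$ with the long platoon on $w_3$.

Call a tiny platoon *hidden* if it overlaps a nontiny platoon from its own part. By (c) and the release times, this can happen only at its own site, beside the floater assigned to that site. If $y$ is hidden, then in the first link either $p$ is late or $\bar p$ is early. The implications now show that in the last link either $q$ is late or $\bar q$ has already run by time $D$. In both cases $y'$ is not hidden.

Take all nontiny platoons and one unhidden tiny platoon from each gadget. They have total length $2T$, and at most two run at once. Lemma 4 gives a solution of PARTITION.

**Walks of length one.** Finally, suppose that two wide parts are compatible. By connectivity, one of them, $U$, is compatible with a part $Z$ besides the other wide part $W$. By primality, another part is compatible with exactly one of $W,Z$. As there is no triple, these four parts form an induced path of compatibilities.

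Choose routes $v_0,\dots,v_3$ on this path, with the two wide parts at positions $0,1$ or $1,2$. Their alternative routes let us put $v_0,v_2$ on different lanes, and likewise $v_1,v_3$. Use a one-site late link on $[0,3]$, followed by turning link 3 or 4. Give the outgoing floater on $v_1$ a late slot, and put $y'$ there on a compatible route of the same part.

If the wide parts are at $0,1$, place $y$ as before, making the same exchange of $v_0$ and $v_0'$ if needed. Otherwise prepend turning link 1 or 2. Give its incoming floater on $v_2$ an early slot, and put $y$ there on a compatible route of that part. The same analysis applies. ∎

### 4.5 The classification

We use the following theorem of Gallai [8]. If a graph with at least two vertices and its complement are both connected, then its maximal proper modules partition it, and one representative from each forms a prime set.

**Theorem 2.** For every fixed intersection that is not tame, deciding whether there is a valid schedule with delay at most $d$ is NP-complete.

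*Proof.* Let $X$ be a minimal set of routes that is not tame. Its conflict graph is connected by rule 2. Its compatibility graph is connected by rule 3 with $A$ empty. Partition $X$ by Gallai's theorem.

If the representatives contain a triple, apply Lemmas 7 and 8. Suppose they do not. If no part is wide, then $X$ has no triple. It must be ambiguous by rule 1, and Lemma 5 applies. If an odd walk joins wide parts, Lemma 9 applies.

Otherwise there is a wide part but no such walk. The compatibility graph of the parts is connected, so it is bipartite with all wide parts on one side. Take the parts on that side as the $B_i$, which are tame by minimality. The routes on the other side conflict pairwise, and we take them as $A$. Rule 3 makes $X$ tame, a contradiction. ∎

**Theorem 3.**

1. The problem is NP-complete for the T-junction and the four-way crossing with one incoming and one outgoing lane per arm and all left and right turns allowed. Here routes conflict when they cross, merge, or share an incoming lane.
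2. There is a polynomially solvable intersection with three lanes that becomes NP-complete when one route is given its own lane, with all conflicts unchanged.

*Proof.* Give the T-junction arms W, E, and S, with traffic on the right. Name routes by origin and destination. Lemma 8 applies with
$$u=\mathrm{WS},\quad v=\mathrm{SE},\quad e=f=\mathrm{EW},\quad u'=\mathrm{ES},\quad v'=\mathrm{SW}.$$
The four-way crossing contains these routes.

For the second statement, let the routes be the integers modulo 9, with $i$ compatible only with $i\pm1$. Let the lanes be the residue classes modulo 3. There is no triple.

In a weave, give the first two platoons integer heights $h,h+1$ congruent to their routes. Give each later platoon the height that is congruent to its route and differs by one from the height continuing on the other track. The parity of a height determines its track.

The first platoon on the third lane has height $h-1$ or $h+2$. Consecutive platoons on any lane differ in height by $0$ or $\pm3$. Their routes distinguish these possibilities, so the lane orders determine all heights. The intersection is therefore not ambiguous, and Theorem 1 applies.

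If one route is given its own lane, the nine-cycle meets that lane once. Lemmas 5 and 6 then give NP-hardness. ∎

## 5 Conclusion and Future Work

Minimizing maximum platoon delay is either polynomial or NP-complete at every fixed intersection, including those with shared lanes. The boundary depends on how routes share lanes as well as on which routes conflict.

Ambiguity is the one condition in the classification that we cannot always test. A set with a bipartite compatibility graph is never ambiguous, and Lemma 6 gives a sufficient condition for ambiguity, but we do not know whether the property is decidable. It would also be useful to reduce the exponents of our algorithms and to classify objectives such as total delay.
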